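# Stochastic Gradient Descent Suffices for Self-Supervised Distribution Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution Matching (DM), proposed by Jiao, Ma, Sun, Wang and Wang, learns an augmentation-invariant encoder whose output law is close to a reference law. Their sample theorem bounds the target error by $1-\sigma$, which measures augmentation quality, plus a remainder no better than $n_S^{-1/(2d+4)}$. It concerns an exact solution of a nonconvex minimax problem and assumes a correspondence between classes and reference parts. We prove a faster rate for an explicit algorithm, without that assumption. The algorithm is mini-batch stochastic gradient descent on the last layer of a network with whitened features. When augmentation defects and domain shift are below a fixed threshold, at most $\lceil\log_2 n_S\rceil$ passes give expected error $(1-\sigma)+\mathcal O(1/n_S+\epsilon_1)$, plus a term exponentially small in the number of labels per class. Here $\epsilon_1$ is the class-conditional shift. The number of reference parts, their weights and the label shift are arbitrary. The proof rests on a population theorem showing that mini-batch transport makes nearby class centers repel each other. For balanced classes, we also show that a single pass drives both terms of the DM objective close to zero.

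# 1 Introduction

Labels are scarce in many applications where unlabeled images are plentiful. Self-supervised transfer learning takes advantage of this by training an encoder on unlabeled source data and then fitting a simple classifier to a few labeled target examples. The encoder is asked to give similar outputs on two augmented views of an image (Chen et al., 2020). A constant map meets this demand, so a second term is needed to prevent collapse.

In DM (Jiao et al., 2025), the second term is the Mallows, or Wasserstein, distance between the representation law and a reference law with well-separated parts. Suppose that the class-conditional shift is $\epsilon_1=\mathcal O(n_S^{-\alpha})$, the label shift is $\mathcal O(n_S^{-\beta})$, and the augmentation parameters satisfy $\sigma\to1$ and $\delta\to0$. Their Theorem 2 then bounds the target error by

$$
(1-\sigma)+\mathcal O\Big(n_S^{-\min\{\frac1{2d+4},\frac\alpha4,\frac\beta4\}}\Big).\tag{1}
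$$

Its failure probability includes a term of order $\underline n^{-1/2}$, where $\underline n$ is the smallest labeled class size.

The encoder in (1) is a global minimax solution, and the theorem provides no way to find one. This matters because the transport term is nonconvex and cannot see the classes. Gradient descent might bring two classes together and leave them there. **Does a gradient method applied to the DM loss produce a representation that transfers?** We show that it does.

## 1.1 Contributions

- We prove a population theorem for the force exerted by the matching term (Theorem 1). Nearby class centers repel each other at a speed bounded below, as long as their distance exceeds a multiple of the within-class spread. This holds for any encoder and any batch size $b\ge2$.
- We prove a sample theorem that includes the optimization error (Theorem 2). In the regime of (1), the remainder becomes $n_S^{-\min\{1,\alpha\}}$, the label shift disappears, and $\underline n^{-1/2}$ becomes $e^{-c\underline n}$. The running time is linear in $n_S$ up to a logarithm. Nothing is assumed about optimal couplings or transport maps.
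- For balanced classes, we prove convergence from a random start to the configuration that DM is designed to produce, with one class on each reference part (Theorem 3).

These results concern the procedure of Section 2.3, which trains only the last layer and uses a small matching weight. For a fixed reference and a fixed lower bound on the class masses, the constants are polynomial in the parameters of the features and augmentations. Our general-purpose ReLU features have width exponential in $d$, so $d$ leaves the exponent but can remain in the constants.

## 1.2 Related works

Huang et al. (2023) introduce $(\sigma,\delta)$-augmentations and bound the error by alignment and center separation. Parts (i) and (iii) of our Theorem 1 adapt their argument. Duan et al. (2025) give a sample theorem for the exact minimizer of an adversarial covariance loss. The revised DM paper (Jiao et al., 2026a) retains an exact minimax estimator and imposes a quantitative identifiability condition on the coupling. Jiao et al. (2026b) prove a population bound for a flow-based variant under a similar condition. Fast rates under cluster assumptions are known for other methods (Rigollet, 2007).

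On the optimization side, Wen (2020) and Merad et al. (2020) prove convergence of contrastive training for wide networks, while Wen and Li (2021) and Calder and Lee (2025) study the features produced by contrastive dynamics. Batch-wise assignment to random targets goes back to Bojanowski and Joulin (2017), and Jiao et al. (2026a) also use a batch-wise form of DM in experiments. Fatras et al. (2021) and Tanguy (2023) analyze stochastic gradients of mini-batch transport losses. Closest in technique, Mérigot et al. (2021) study gradient descent for the semiconcave quadratic transport cost of a point cloud by tracking pairwise distances. Their distance bound allows geometric decay. We need a strict repulsion, and our particles are unobserved classes with positive spread.

# 2 Methodology

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\mathcal W$ for the 1-Wasserstein distance with Euclidean cost. Put $u(x)=x/\|x\|$ and $u(0)=0$.

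The source sample consists of $n_S$ independent copies of $X_S\in[0,1]^d$. Each has an unobserved class $Y_S\in[K]$, where $K\ge2$ and $p_k=\mathbb P(Y_S=k)\ge p>0$. The independent target sample consists of independent copies of $(X_T,Y_T)$. We condition on its class counts $n_T(k)$ and assume $\underline n=\min_kn_T(k)\ge1$. With $\mathbb P_S(k)$ and $\mathbb P_T(k)$ denoting the class-conditional laws on $[0,1]^d$, set

$$\epsilon_1=\max_k\mathcal W(\mathbb P_S(k),\mathbb P_T(k)).$$

## 2.1 Data Representation

Let $\mathcal A$ be a set of $M$ maps of $[0,1]^d$ into itself that contains the identity. A view of $X$ is $A(X)$, with $A$ uniform on $\mathcal A$. We write $V$ for a view of $X_S$.

The hidden layers of the encoder form a fixed $L_\phi$-Lipschitz map $\phi:[0,1]^d\to\mathbb R^N$, with $\|\phi\|\le1$ and $L_\phi\ge1$. Let $\widehat\Sigma$ be the average of $\phi(V)\phi(V)^\top$ over one view of each of the first $\lceil n_S/2\rceil$ source images. Given a ridge parameter $\mu\in(0,1]$, our encoders are

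$$
f_\Theta=\Theta\psi,\qquad \psi=(\widehat\Sigma+\mu I)^{-1/2}\phi,\qquad\Theta\in\mathbb R^{d^*\times N},\qquad d^*\ge4 .
$$

This whitening is a standard preconditioner, related to the natural gradient (Amari, 1998). If $\phi$ is a ReLU network, then so is $f_\Theta$.

## 2.2 Distribution Matching

We use the reference of Jiao et al. (2025), with radius one. Fix orthonormal vectors $\mathbf c_1,\dots,\mathbf c_{K'}\in\mathbb R^{d^*}$, weights $\alpha_j$ and $\epsilon\in[0,1)$. Draw $\mathcal C=j$ with probability $\alpha_j$, and independently draw $U$ uniformly from the unit sphere. Then $\mathbb P_{\mathcal R}$ is the law of $\mathcal R=u(\mathbf c_{\mathcal C}+\epsilon U)$. Note that $\|\mathcal R-\mathbf c_{\mathcal C}\|\le2\epsilon$.

Let $V_1,V_2$ be conditionally independent views of $X_S$, and let $\mathbb P_f$ be the law of $f(V)$. The DM objective is

$$
\mathcal L_{\rm align}(f)+\lambda\,\mathcal W(\mathbb P_f,\mathbb P_{\mathcal R}),\qquad \mathcal L_{\rm align}(f)=\mathbb E\|f(V_1)-f(V_2)\|^2 .
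$$

A batch consists of $b\ge2$ source images, two views $V_{i1},V_{i2}$ of each, and $b$ independent reference points. On a batch, the two terms become

$$
\widehat{\mathcal L}_{\rm align}(f)=\frac1b\sum_i\|f(V_{i1})-f(V_{i2})\|^2,\qquad
\widehat{\mathcal W}(f)=\mathcal W\Big(\frac1{2b}\sum_{i,j}\delta_{f(V_{ij})},\frac1b\sum_{i'}\delta_{\mathcal R_{i'}}\Big).
$$

By duality, this is the empirical loss of Jiao et al. (2025) on the batch, with the best 1-Lipschitz critic. Let $\pi$ be an optimal plan for $\widehat{\mathcal W}(f)$, selected by any fixed measurable rule.

## 2.3 Stochastic Gradient Descent

Form $T=\lfloor n_S/(2b)\rfloor$ disjoint batches from the remaining source images. Draw $\Theta_0$ uniformly from the sphere $\|\Theta\|=\varsigma$, where $0<\varsigma\le1$, and write $f_t=f_{\Theta_t}$. With step size $\eta>0$ and weight decay $\omega\in(0,1]$, batch $t$ gives the update

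$$
\begin{aligned}
\Theta_{t+1}&=\Theta_t-\eta\big\{\nabla_\Theta\widehat{\mathcal L}_{\rm align}(f_t)+\lambda(\widehat G_t+\omega\Theta_t)\big\},\\
\widehat G_t&=\sum_{i,j,i'}\pi_{(i,j),i'}\,u\big(f_t(V_{ij})-\mathcal R_{i'}\big)\psi(V_{ij})^\top .
\end{aligned}\tag{2}
$$

The matrix $\widehat G_t$ differentiates the transport cost with the plan held fixed. Following the random stopping idea of Ghadimi and Lan (2013), a *run* returns $\hat f=f_{\hat t}$, where $\hat t$ is uniform on $\{\lfloor T/2\rfloor,\dots,T-1\}$. A run reads each image at most once and solves $T$ transport problems of size $2b\times b$. No Lipschitz or norm constraint is enforced.

## 2.4 Transfer Learning

Let $\hat m_k$ be the average of $f$ over two views of each labeled image in class $k$. The classifier and its error are

$$
G_f(x)=\arg\min_k\|f(x)-\hat m_k\|,\qquad {\rm Err}(G_f)=\mathbb P\{G_f(X_T)\ne Y_T\}.
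$$

This affine probe is the rule used in the proofs of Jiao et al. (2025) and stated in their revision.

# 3 Theoretical Guarantee

## 3.1 Population Theorem

We keep the conditions on augmentations used by Jiao et al. (2025).

**Assumption 1.** Each $A\in\mathcal A$ is $Q$-Lipschitz, with $Q\ge1$. Each target class has a core $\widetilde C_T(k)$ of $\mathbb P_T(k)$-probability at least $\sigma$, such that $\min_{A,A'\in\mathcal A}\|A(x)-A'(x')\|\le\delta$ for all $x,x'\in\widetilde C_T(k)$.

Put $\zeta=(1-\sigma)+\delta+\epsilon_1$. Define the source class centers, and the spread of $f$ around a configuration $y=(y_1,\dots,y_K)$, by

$$
m_k(f)=\mathbb E\{f(V)\mid Y_S=k\},\qquad s(f,y)=\mathbb E\|f(V)-y_{Y_S}\| .
$$

To describe the effect of the matching term, draw a batch and then draw a view and a reference point from $\pi$. Attach the latent class of the view to obtain the *matched triple* $(V,Y_S,\mathcal R)$. The marginals of $\pi$ are uniform, so $(V,Y_S)$ and $\mathcal R$ keep their original laws. The mean force on class $k$ is $-g_k(f)$, where

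$$g_k(f)=\mathbb E\{u(f(V)-\mathcal R)\mid Y_S=k\}.$$

**Theorem 1.** *Suppose Assumption 1 holds. Let $f$ be $L$-Lipschitz with $\|f\|\le L$, and put*

$$\mathcal S(f)=\sqrt{M\mathcal L_{\rm align}(f)/p}+LQ\zeta .$$

*(i) For every $k$, $\mathbb E\{\|f(V)-m_k(f)\|\mid Y_S=k\}\le6\mathcal S(f)$.*

*(ii) Let $0<\epsilon<1$. There are $\kappa\in(0,1]$ and $H\ge1$, depending only on $\mathbb P_{\mathcal R}$ and $p$, such that for every $b\ge2$, every $y$ with $\max_k\|y_k\|\le3/\sqrt p$, and all $k\ne l$,*

$$
\langle g_l(f)-g_k(f),\,y_k-y_l\rangle\ \ge\ \kappa\|y_k-y_l\|-H\|y_k-y_l\|^2-\frac{12}p\,s(f,y).\tag{3}
$$

*(iii) Let $r>0$ and $\mathcal S(f)\le r/100$. The event $\max_k\|\hat m_k-m_k(f)\|\le r/8$ fails with probability at most*

$$K\min\big\{e^{-\underline nr^2/(700L^2)},\ 56\mathcal S(f)/r\big\}.$$

*On this event, if the centers $m_k(f)$ are at least $r$ apart, then*

$$
{\rm Err}(G_f)\le(1-\sigma)+\frac{64M}{pr^2}\mathcal L_{\rm align}(f)+\frac{16LQ}r\epsilon_1 .\tag{4}
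$$

Inequality (3) takes the place of an identifiability assumption. When two classes occupy distinct points, the plan can sort their reference points between them. Merging the classes loses this saving, which is linear in their distance, whereas curvature of the cost contributes only a quadratic term. The proof is in Appendix B.

## 3.2 Sample Theorem

Assumption 1 says nothing about keeping different classes apart. For example, it holds with $(\sigma,\delta)=(1,0)$ for every labeling if $\mathcal A$ contains a constant map. We therefore require that the classes be expressible by invariant functions.

**Assumption 2.** There are $B\ge1$, $\xi\ge0$ and vectors $a_k$ with $\|a_k\|\le B$ such that $h_k=a_k^\top\phi$ satisfies

$$h_k(A(X_S))=h_k(X_S)\ \text{ a.s. for all }A\in\mathcal A,\qquad \mathbb E|h_k(X_S)-\mathbb 1\{Y_S=k\}|\le\xi .$$

The algorithm does not know the $a_k$. The next result shows that explicit ReLU features satisfy this assumption whenever the classes have separated views.

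**Proposition 1.** *Suppose Borel sets $S_1,\dots,S_K$ are at mutual distance at least $\Delta>0$, that almost surely all views of $X_S$ lie in a single one of them, and that this set is $S_{Y_S}$ with probability at least $1-\xi$. Put $n_\Delta=\lceil2\sqrt d/\Delta\rceil$. Then Assumption 2 holds for a ReLU network $\phi$ depending only on $d$ and $\Delta$, with*

$$N=(n_\Delta+1)^d,\qquad B=\sqrt N,\qquad L_\phi=2n_\Delta\sqrt N .$$

*Under Assumption 1, such sets exist with $\Delta=0.4/L^*$ if, for some reference with $K'=K$ and $\epsilon\le1/4$, a unit-norm $L^*$-Lipschitz encoder $f^*$ with $L^*\ge1$ satisfies either of the following.*

*(a) It almost surely maps the views of class $k$ into part $k$. In this case $\xi=0$.*

*(b) It has zero DM loss, and $30L^*Q\zeta<\min_j\alpha_j$. In this case $\xi=30L^*Q\zeta$.*

A Lipschitz encoder with zero loss is what Jiao et al. (2025, Section C.5) use their Assumption 5 to obtain. The reference used for training below need not be the one in Proposition 1.

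We call a quantity *polynomial in* a list of parameters if it is at most $C_0$ times an absolute power of their product. In Theorem 2, $C_0$ depends only on $\mathbb P_{\mathcal R}$ and $p$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Fix any reference with $0<\epsilon<1$, any $b\ge2$ and any $\varsigma,\theta\in(0,1]$, and set $\omega=1$. Put $r_*=\kappa/(4H+4)$. There are $\mu,c,C>0$, with $1/\mu,1/c,C$ polynomial in $(N,B,L_\phi,M,Q,1/\varsigma,1/\theta)$, such that the following hold whenever $\zeta+\xi\le c$.*

*(i) Suppose*

$$\eta\le\mu/16,\qquad\lambda\le c,\qquad\eta\lambda T\ge8,\tag{5}$$

*and put $P_0=CT^2e^{-c/(\eta\lambda)}$. With probability at least $1-K^2\theta^{d^*}-P_0$, the centers $m_k(f_t)$ are at least $r_*$ apart for every $t\in[\lfloor T/2\rfloor,T]$. Moreover, a single run satisfies*

$$
\mathbb E\,{\rm Err}(G_{\hat f})\le(1-\sigma)+C(\lambda+\epsilon_1)+Ke^{-c\underline n}+K^2\theta^{d^*}+P_0 .\tag{6}
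$$

*(ii) Take $\theta=1/K$, $\eta=\mu/16$, $\lambda=8/(\eta T)$ and $n_S\ge Cb$. Make at most $\lceil\log_2n_S\rceil$ runs on the same data, with independent draws of $(\Theta_0,\hat t)$. Keep the first run whose centroids $\hat m_k$ are at least $3r_*/4$ apart, or the last run if there is none. Then*

$$
\mathbb E\,{\rm Err}(G_{\hat f})\le(1-\sigma)+C\Big(\frac b{n_S}+\epsilon_1\Big)+2Ke^{-c\underline n}.\tag{7}
$$

The proof is in Appendix C. To compare with (1), hold $b,M,Q,p$, the features and the reference fixed, and let $\xi=\mathcal O(\zeta)$ as in Proposition 1. In the regime of (1), the condition $\zeta+\xi\le c$ eventually holds, and (7) has remainder $\mathcal O(n_S^{-\min\{1,\alpha\}})+2Ke^{-c\underline n}$. The bound also holds for fixed small $\zeta$ and for arbitrary target class proportions.

The theorem allows $K'\ne K$, as in the experiments of Jiao et al. (2025). It also covers one label per class, since the second bound in Theorem 1(iii) replaces $Ke^{-c\underline n}$ in (6) by $C(\sqrt\lambda+\zeta)$.

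The separation $r_*$ does not depend on the initial scale $\varsigma$ or on the features. It is produced by the matching term. If $\widehat G_t$ were removed from (2), weight decay would shrink $\Theta_t$ to zero geometrically.

In the balanced case we can also say where the classes go. Here $C_0$ depends only on $K$ and $d^*$, and $\epsilon=0$ is allowed.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $K'=K$, and $\alpha_k=p_k=1/K$. Let $\varepsilon_0,\theta\in(0,1]$. There are $\varsigma,\omega,\mu,c\in(0,1]$ and $C$, with $1/\varsigma,1/\omega,1/\mu,1/c,C$ polynomial in $(N,B,L_\phi,M,Q,1/\varepsilon_0,1/\theta)$, such that the following holds. If $\zeta+\xi+\epsilon+1/b\le c$ and (5) holds, then with probability at least $1-\theta-CT^2e^{-c/(\eta\lambda)}$ a single run satisfies, for some permutation $\tau$,*

$$
\max_k\|m_k(\hat f)-\mathbf c_{\tau(k)}\|\le\varepsilon_0,\qquad\mathcal L_{\rm align}(\hat f)\le\varepsilon_0,\qquad\mathcal W(\mathbb P_{\hat f},\mathbb P_{\mathcal R})\le\varepsilon_0 .
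$$

# 4 Outlook

Three questions remain open. First, (3) holds for every architecture, but we use fixed whitened features to turn the force on a class into the motion of its center. Training all layers would need a replacement for this step. Second, our bounds require a small $\lambda$ and do not cover the value $\lambda=1$ used in the original experiments. Third, $\kappa$ comes from a compactness argument. Computing it would give a way to compare references by how strongly they separate classes during training.

# A Notation List

| Symbol | Description | Reference |
|---|---|---|
| $\phi,\psi,\mu$ | features, whitened features, ridge | Section 2.1 |
| $\eta,\lambda,\omega,\varsigma$ | step size, matching weight, weight decay, initial norm | Section 2.3 |
| $m_k,\ g_k,\ s$ | class center, negative mean force, spread | Section 3.1 |
| $\zeta$ | $(1-\sigma)+\delta+\epsilon_1$ | Section 3.1 |
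| $B,\xi$ | norm and error of the class indicators | Assumption 2 |
| $F(y)$ | expected batch transport cost of a configuration | Appendix B |
| $\gamma$ | $\eta\lambda$ | Appendix C |

# B Population Theorem

We use two elementary inequalities:

$$
\|a+v\|\le\|a\|+\langle u(a),v\rangle+\frac{\|v\|^2}{2\|a\|}\qquad(a\ne0),\tag{8}
$$

$$
\|x\|-\langle u(a),x\rangle\le\min\Big\{2\|x-a\|,\ \frac{2\|x-a\|^2}{\|x\|}\Big\}.\tag{9}
$$

Inequality (8) follows from $2\|a\|\|a+v\|\le\|a\|^2+\|a+v\|^2$. The first bound in (9) follows from the triangle inequality. The second, for $x\ne0$, is immediate if $a=0$. Otherwise the left side equals $\|x\|\|u(x)-u(a)\|^2/2$, and $\|u(x)-u(a)\|\le2\|x-a\|/\|x\|$.

**Lemma 1.** *Let $0<\epsilon<1$ and $H_0=3\sqrt{d^*}/\epsilon$.*

*(a) For every $z$, $\mathbb E\|z-\mathcal R\|^{-1}\le H_0$.*

*(b) There is $\chi\in(0,1]$, depending only on $\mathbb P_{\mathcal R}$ and $p$, with the following property. For distinct $y,y'$ of norm at most $3/\sqrt p$, put $\Phi(x)=(\|y-x\|-\|y'-x\|)/\|y-y'\|$. Then independent reference points satisfy*

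$$\mathbb P\{|\Phi(\mathcal R)-\Phi(\mathcal R')|\le\chi\}\le2p^2 .$$

*Proof.* (a) Let $\Pi$ project onto a two-dimensional subspace orthogonal to $z$. Then $\|z-\mathcal R\|\ge\|\Pi\mathbf c_{\mathcal C}+\epsilon\Pi U\|/2$. On the unit disc, $\Pi U$ has density $\frac{d^*-2}{2\pi}(1-\|x\|^2)^{(d^*-4)/2}\le\frac{d^*}{2\pi}$. Hence $\mathbb P(\|z-\mathcal R\|\le t)\le2d^*t^2/\epsilon^2$. Integrating gives $\mathbb E\|z-\mathcal R\|^{-1}\le2\sqrt{2d^*}/\epsilon\le H_0$.

(b) The map $U\mapsto u(\mathbf c_j+\epsilon U)$ is a local diffeomorphism of the sphere outside the null set $\{\langle\mathbf c_j,U\rangle=-\epsilon\}$. Thus $\mathbb P_{\mathcal R}$ is absolutely continuous with respect to surface measure.

Write $y=z+\varrho\mathbf e$ and $y'=z-\varrho\mathbf e$, with $\varrho>0$ and $\|\mathbf e\|=1$. The sum $S=\|y-x\|+\|y'-x\|$ satisfies

$$\Phi(x)S=-2\langle x-z,\mathbf e\rangle,\qquad S^2+4\varrho^2\Phi(x)^2=4\|x-z\|^2+4\varrho^2 .$$

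Therefore the polynomial

$$P_a(x)=\langle x-z,\mathbf e\rangle^2-a^2\{\|x-z\|^2+\varrho^2(1-a^2)\}$$

vanishes when $a=\Phi(x)\in[-1,1]$. For unit $x$ and $|a|\le1$, it follows that $|P_a(x)|\le C_p|\Phi(x)-a|$, where $C_p$ depends only on $p$.

On the sphere, $P_a$ equals $\langle x,\mathbf e\rangle^2$ plus an affine function. Its even part is nonconstant, so its zero set on the sphere is null. This remains true for $\varrho=0$. The parameters $(z,\mathbf e,\varrho,a)$ range over a compact set, on which $P_a$ varies continuously in the supremum norm over the sphere. Consequently

$$\sup_{z,\mathbf e,\varrho,a}\mathbb P\{|P_a(\mathcal R)|\le t\}\to0\qquad\text{as }t\downarrow0,$$

since otherwise a convergent sequence of parameters would yield a zero set of positive probability. Conditioning on $\mathcal R'$ and taking $a=\Phi(\mathcal R')$ completes the proof. $\square$

For a configuration $y$ and the latent classes $Y_1,\dots,Y_b$ of a batch, define

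$$F(y)=\mathbb E\min_\tau\frac1b\sum_{i=1}^b\|y_{Y_i}-\mathcal R_{\tau(i)}\|,$$

where $\tau$ ranges over permutations. By Birkhoff's theorem, the minimum equals the Wasserstein distance between the two empirical measures.

**Lemma 2** (Cost of merging two classes). *Let $y$ be as in Theorem 1(ii), with $r=\|y_k-y_l\|>0$. Put $q=p_k/(p_k+p_l)$. Obtain $\bar y$ from $y$ by moving both $y_k$ and $y_l$ to $z=qy_k+(1-q)y_l$. Then*

$$F(\bar y)\ge F(y)+\frac{p_kp_l\chi}6\,r-\frac{H_0}8\,r^2 .$$

*Proof.* Let $\bar Y_i$ be the label $Y_i$ with $k$ and $l$ identified. Given the $\bar Y_i$ and the reference points, choose $\tau$ uniformly among the optimal assignments for $\bar y$. Put $\mathcal R_i'=\mathcal R_{\tau(i)}$. This construction has two properties.

- The labels are exchangeable and independent of the reference points. Hence $\tau$ is uniform given the reference points, and the $\mathcal R_i'$ are independent with law $\mathbb P_{\mathcal R}$.
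- Given the $\bar Y_i$, the reference points and $\tau$, the true labels in the merged class are independent, and each equals $k$ with probability $q$.

First use $\tau$ for the configuration $y$. Within the merged class, $y_{Y_i}-z$ has conditional mean zero and second moment $q(1-q)r^2\le r^2/4$. By (8) and Lemma 1(a), the expected cost is at most $F(\bar y)+H_0r^2/8$.

Next improve the assignment on the disjoint pairs $(1,2),(3,4),\dots$. If a pair has labels $k$ and $l$, swap its reference points whenever this lowers the cost. Let $E$ be the event that images 1 and 2 both belong to the merged class, so that $\mathbb P(E)=(p_k+p_l)^2\ge4p^2$. Define $\Phi$ from $y_k,y_l$. The expected saving on this pair is

$$
q(1-q)\,r\,\mathbb E\big\{\mathbb 1_E|\Phi(\mathcal R_1')-\Phi(\mathcal R_2')|\big\}\ge q(1-q)\,r\chi\{(p_k+p_l)^2-2p^2\}\ge\frac{p_kp_l\chi r}2,
$$

by Lemma 1(b). The same holds for each of the $\lfloor b/2\rfloor\ge b/3$ pairs. Dividing the total saving by $b$ gives the result. $\square$

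**Proof of Theorem 1.** Write $\mathcal S=\mathcal S(f)$ and $m_k=m_k(f)$. Let $\mathbb E_{S,k}$ and $\mathbb E_{T,k}$ denote expectations under the two laws of class $k$.

(i) Put $o(x)=\max_{A,A'}\|f(Ax)-f(A'x)\|$. This function is $2LQ$-Lipschitz. If $\bar f(x)$ is the average of $f$ over the views of $x$, then

$$\frac1{M^2}\sum_{A,A'}\|f(Ax)-f(A'x)\|^2=\frac2M\sum_A\|f(Ax)-\bar f(x)\|^2\ge\frac{o(x)^2}M .$$

Hence

$$\mathbb E_{S,k}\,o^2\le M\mathcal L_{\rm align}(f)/p,\qquad\mathbb E_{T,k}\,o\le\mathbb E_{S,k}\,o+2LQ\epsilon_1 .\tag{10}$$

For $x,x'\in\widetilde C_T(k)$, Assumption 1 gives $\|f(x)-f(x')\|\le o(x)+o(x')+L\delta$. Average over $x'\sim\mathbb P_T(k)$, using the bound $2L$ outside the core. Since $\|\mathbb E_{T,k}f-m_k\|\le L\epsilon_1+\mathbb E_{S,k}\,o$, we obtain

$$\|f(x)-m_k\|\le o(x)+3\mathcal S\qquad\text{for }x\in\widetilde C_T(k).\tag{11}$$

It follows that $\mathbb E_{T,k}\|f-m_k\|\le\mathbb E_{T,k}\,o+3\mathcal S+2L(1-\sigma)\le5\mathcal S$. Passing to source images and then to their views adds at most $L\epsilon_1+\mathbb E_{S,k}\,o\le\mathcal S$. This proves (i). Passing instead to target views adds at most $2\mathcal S$, so their mean distance to $m_k$ is at most $7\mathcal S$.

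(ii) We may assume $r=\|y_k-y_l\|>0$. Take $\bar y$ and $z$ from Lemma 2, and write $s=s(f,y)$. For the matched triple, put

$$a=f(V)-\mathcal R,\qquad v=\bar y_{Y_S}-y_{Y_S},\qquad w=y_{Y_S}-f(V),\qquad x=a+v+w=\bar y_{Y_S}-\mathcal R .$$

The triangle inequality for $\mathcal W$ gives $\mathbb E\|a\|=\mathbb E\widehat{\mathcal W}(f)\le F(y)+s$. The plan $\pi$ induces a feasible plan for $\bar y$, so $F(\bar y)\le\mathbb E\|x\|$.

Apply the first bound in (9) when $\|w\|\ge\|v\|$, and the second otherwise. This gives

$$\|x\|\le\|a\|+\langle u(a),v\rangle+5\|w\|+8\|v\|^2/\|x\|,$$

where the last term is zero if $v=0$. If $v\ne0$, then $\|v\|\le r$ and $x=z-\mathcal R$, which is almost surely nonzero. Moreover, $v=-(1-q)(y_k-y_l)$ on class $k$ and $v=q(y_k-y_l)$ on class $l$. Taking expectations and using Lemma 1(a),

$$F(\bar y)\le F(y)+6s+8H_0r^2+\frac{p_kp_l}{p_k+p_l}\langle g_l(f)-g_k(f),y_k-y_l\rangle .$$

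Combine this with Lemma 2. Since $p_k+p_l\ge2p$ and $1/p_k+1/p_l\le2/p$, we get (3) with $\kappa=p\chi/3$ and $H=18H_0/p$.

(iii) The distance $\|\hat m_k-m_k\|$ is bounded by an average of $n_T(k)$ independent variables in $[0,2L]$, each with mean at most $7\mathcal S\le0.07r$. Hoeffding's and Markov's inequalities give the two probability bounds.

On the stated event, a point with $\|f(x)-m_k\|<3r/8$ is assigned to class $k$. By (11), this includes every $x\in\widetilde C_T(k)$ with $o(x)\le r/4$. Couple $X\sim\mathbb P_T(k)$ and $X'\sim\mathbb P_S(k)$ optimally. Then

$$\mathbb P\{o(X)>r/4\}\le\mathbb P\{o(X')>r/8\}+\mathbb P\{2LQ\|X-X'\|>r/8\}.$$

By (10) and Markov's inequality, (4) holds conditionally on each target class. It therefore holds for any target class proportions. $\square$

# C Sample Theorem

Put $\gamma=\eta\lambda$ and $\widehat A_t=\widehat{\mathcal L}_{\rm align}(f_t)$, evaluated on batch $t$. An *interval* is a set $I=\{t_1,\dots,t_2-1\}$ with $0\le t_1\le t_2\le T$. Throughout, $\lambda\le1$, $\eta\le\mu/16$ and $\gamma T\ge8$. In particular, $\gamma\lfloor T/2\rfloor\ge3$.

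## C.1 The Alignment Error

The next lemma uses the standard fact that a smooth nonnegative loss controls its own gradient (Srebro et al., 2010).

**Lemma 3.** *For every $t$ and every interval $I$,*

$$\|\Theta_t\|^2\le\frac3\omega,\qquad\gamma\sum_{t\in I}\widehat A_t\le\frac{3\lambda}\omega(1+\gamma|I|).$$

*Consequently, Theorem 1 applies to every $f_t$ with $L=L_\phi\sqrt{3/(\omega\mu)}$, and $\mathbb E\mathcal L_{\rm align}(\hat f)\le4\lambda/\omega$.*

*Proof.* Since $\|\psi\|\le\mu^{-1/2}$, we have $\|\nabla\widehat A_t\|^2\le16\widehat A_t/\mu$ and $\|\widehat G_t\|^2\le1/\mu$. Homogeneity gives $\langle\nabla\widehat A_t,\Theta_t\rangle=2\widehat A_t$. Also $\langle\widehat G_t,\Theta_t\rangle\ge-1$, because

$$\langle u(x-\mathcal R),x\rangle=\|x-\mathcal R\|+\langle u(x-\mathcal R),\mathcal R\rangle\ge-1 .$$

Expanding (2) yields

$$
\begin{aligned}
\|\Theta_{t+1}\|^2&\le(1-2\gamma\omega)\|\Theta_t\|^2-4\eta\widehat A_t+2\gamma+3\Big(\frac{16\eta^2\widehat A_t+\gamma^2}\mu+\gamma^2\omega^2\|\Theta_t\|^2\Big)\\
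&\le(1-\gamma\omega)\|\Theta_t\|^2-\eta\widehat A_t+3\gamma .
\end{aligned}
$$

Induction gives the norm bound, and summation gives the interval bound. Each batch is fresh, so the conditional mean of $\widehat A_t$ is $\mathcal L_{\rm align}(f_t)$. For the last claim, take $I$ to be the range of $\hat t$, which has $\gamma|I|\ge4$. $\square$

## C.2 The Stochastic Error

Let $\Sigma=\mathbb E\phi(V)\phi(V)^\top$ and $\mathcal E_0=\{\|\widehat\Sigma-\Sigma\|\le\mu\}$. On $\mathcal E_0$, a fresh view satisfies $\mathbb E\psi(V)\psi(V)^\top\preceq I$. Define

$$v_k=(\widehat\Sigma+\mu I)^{1/2}a_k/p_k,\qquad y_k(t)=\Theta_tv_k,\qquad s_t=s(f_t,y(t)).$$

The function $v_k^\top\psi=h_k/p_k$ takes the same value on both views of an image. Hence $(\nabla\widehat A_t)v_k=0$ almost surely, and (2) gives the exact recursion

$$y_k(t+1)=y_k(t)-\gamma\{g_k(f_t)+\omega y_k(t)+Z_k(t)\},\qquad Z_k(t)=\widehat G_tv_k-g_k(f_t).\tag{12}$$

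The next lemma shows that $y_k(t)$ tracks the center of class $k$, and that the errors in (12) are small on every interval.

**Lemma 4.** *Given $\iota,\omega\in(0,1]$, set $\mu=\omega\{p\iota/(16B)\}^2$ and $D=4B/p$. There are $c,C>0$, with $1/c$ and $C$ polynomial in $(B,L_\phi,M,Q,1/\iota,1/\omega)$ and prefactor depending only on $p,d^*$, such that the following holds if $\zeta+\xi\le c$ and $\lambda\le c$.*

*(a) We have $D^2\gamma\le\iota$. On $\mathcal E_0$, for all $k$ and $t$,*

$$\|v_k\|\le\frac2{\sqrt p},\quad\|y_k(t)-m_k(f_t)\|\le\frac\iota2,\quad\|y_k(t)\|\le\frac3{\sqrt{p\omega}},\quad\|y_k(t+1)-y_k(t)\|\le D\gamma .$$

*(b) There is an event $\mathcal E\subseteq\mathcal E_0$ of probability at least $1-CT^2e^{-c/\gamma}$ on which, for all intervals $I$ and all $k$,*

$$\gamma\sum_{t\in I}s_t\le\iota(1+\gamma|I|),\qquad\Big|\gamma\sum_{t\in I}\langle Z_k(t),\mathbf e(t)\rangle\Big|\le\iota(1+\gamma|I|).$$

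*Here $\mathbf e(t)$ may be any of the sequences $u(y_k(t)-y_l(t))$ or $u(y_k(t)-\mathbf c_j)$, or a fixed coordinate vector.*

*Proof.* (a) The first claim holds for $c\le\iota/D^2$. Condition on a whitening sample in $\mathcal E_0$. Let $\bar\psi_k=\mathbb E\{\psi(V)\mid Y_S=k\}$, so that $m_k(f_t)=\Theta_t\bar\psi_k$. Cauchy–Schwarz gives $\|\bar\psi_k\|\le p^{-1/2}$. Furthermore,

$$p_k(v_k-\bar\psi_k)=(\widehat\Sigma+\mu I)^{-1/2}\Big[(\widehat\Sigma-\Sigma+\mu I)a_k+\mathbb E\big\{\phi(V)(h_k(V)-\mathbb 1\{Y_S=k\})\big\}\Big].$$

Thus $\|v_k-\bar\psi_k\|\le(2B\sqrt\mu+\xi/\sqrt\mu)/p$, which is at most $\iota\sqrt\omega/4$ when $\xi\le\mu$. Together with Lemma 3, this gives the first three bounds. The fourth follows from $\|\widehat G_tv_k\|\le B/p$ and $\omega\|y_k(t)\|\le3/\sqrt p$.

(b) Put $n_0=\lceil n_S/2\rceil$. The variable $\|\widehat\Sigma-\Sigma\|$ has mean at most $n_0^{-1/2}$ and bounded differences $2/n_0$. McDiarmid's inequality gives $\mathbb P(\mathcal E_0^c)\le2e^{-n_0\mu^2/8}\le2e^{-\mu^2/(2\gamma)}$.

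Suppose $X_t$ are martingale differences with $|X_t|\le D'$. Azuma's inequality and $(1+\gamma|I|)^2\ge4\gamma|I|$ give

$$\mathbb P\Big\{\Big|\gamma\sum_{t\in I}X_t\Big|>x(1+\gamma|I|)\text{ for some }I\Big\}\le2T^2\exp\Big(-\frac{2x^2}{\gamma D'^2}\Big).\tag{13}$$

Given the past, $\widehat G_tv_k$ has mean $\mathbb E\{u(f_t(V)-\mathcal R)h_k(V)\}/p_k$, computed under the matched triple. The conditional mean of $Z_k(t)$ therefore has norm at most $\xi/p\le\iota/2$. Also $\|Z_k(t)\|\le D$, and each $\mathbf e(t)$ is determined by the past. Apply (13) to the centered inner products, with $D'=2D$ and $x=\iota/2$. There are at most $K(K+2d^*)$ such sequences, and $K\le1/p$. This proves the second inequality.

For the first, choose $c$ so that $6LQ\zeta\le\iota/4$. Theorem 1(i) and part (a) give

$$s_t\le6\sqrt{M\mathcal L_{\rm align}(f_t)/p}+\frac{3\iota}4\le\frac{7\iota}8+\frac{72M}{p\iota}\mathcal L_{\rm align}(f_t).$$

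It suffices to show $\gamma\sum_I\mathcal L_{\rm align}(f_t)\le2x_0(1+\gamma|I|)$, where $x_0=p\iota^2/(1152M)$. If $3\lambda/\omega\le x_0$, this follows from Lemma 3 and from (13) applied to $\mathcal L_{\rm align}(f_t)-\widehat A_t$, with $D'=4L^2$ and $x=x_0$. Every restriction placed on $c$ has the stated polynomial form. $\square$

## C.3 The Approximation Error

**Proof of Proposition 1.** We use the piecewise linear spike functions familiar from ReLU approximation (Yarotsky, 2018). For $v\in\{0,\dots,n_\Delta\}^d$, put

$$\phi_v(x)=\Big(1-\max_i(n_\Delta x_i-v_i)_+-\max_i(v_i-n_\Delta x_i)_+\Big)_+ .$$

Each $\phi_v$ is a $2n_\Delta$-Lipschitz ReLU network. It equals the length of $\{t\in[0,1):\lfloor n_\Delta x+t\mathbf 1\rfloor=v\}$, with the floor taken coordinatewise. Hence $\sum_v\phi_v=1$ on the cube, and $\|\phi\|\le1$.

Two points at which $\phi_v>0$ are less than $2\sqrt d/n_\Delta\le\Delta$ apart. So $\{\phi_v>0\}$ meets at most one $S_k$. Let $a_k$ be the indicator vector of those $v$ for which it meets $S_k$. Then $h_k=1$ on $S_k$ and $h_k=0$ on every other $S_l$, which proves Assumption 2.

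For the second assertion, let $S_j=\{x:\|f^*(x)-\mathbf c_j\|\le1/2\}$. The balls of radius $1/2$ contain the reference parts and are more than $0.4$ apart, so the $S_j$ are $0.4/L^*$ apart. Case (a) follows.

In case (b), almost surely all views of $X_S$ lie in one set $S_{\mathcal J}$, and $\mathbb P(\mathcal J=j)=\alpha_j$. Let $\tau(k)$ index a ball nearest to $m_k(f^*)$. Every other ball is more than $0.2$ from that point. Theorem 1(i) and Markov's inequality give $\mathbb P\{\mathcal J\ne\tau(Y_S)\}\le30L^*Q\zeta<\min_j\alpha_j$. Thus $\tau$ is onto and hence a permutation. Relabeling the sets finishes the proof. $\square$

## C.4 Proof of Theorem 2

Apply Lemma 4 with

$$\omega=1,\qquad\iota=p\rho^2/104,\qquad\text{where }\rho=\min\{r_*,\varsigma\theta/\sqrt{eN}\}.$$

Below we decrease $c$ and increase $C$ only by polynomial factors.

**Step 1: Initial separation.** On $\mathcal E_0$, for $k\ne l$,

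$$\|v_k-v_l\|\ge\mathbb E|(v_k-v_l)^\top\psi(V)|=\mathbb E\Big|\frac{h_k(V)}{p_k}-\frac{h_l(V)}{p_l}\Big|\ge2-\frac{2\xi}p\ge1 .$$

We use Lemma 2.2(a) of Dasgupta and Gupta (2003). For $0<x<1$, the projection of a uniform unit vector in $\mathbb R^n$ onto a fixed $j$-dimensional subspace has squared length at most $xj/n$ with probability at most $(xe^{1-x})^{j/2}$. Taking $n=d^*N$, $j=d^*$ and $x=\theta^2/e$ shows that $\|y_k(0)-y_l(0)\|<\rho$ has conditional probability at most $\theta^{d^*}$.

Call the initialization *bad* if $\mathcal E_0$ holds and this occurs for some pair. Given the whitening sample, its probability is at most $K^2\theta^{d^*}$.

**Step 2: Growth of the separation.** Suppose $\mathcal E$ holds and the initialization is not bad. Fix $k\ne l$, and put $r_t=\|y_k(t)-y_l(t)\|$ and $\mathbf e(t)=u(y_k(t)-y_l(t))$. If $\rho/2\le r_t\le2r_*$, then convexity of the norm, (12) and (3) give

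$$r_{t+1}-r_t\ge\gamma\Big\{\kappa-(H+1)r_t-\frac{24s_t}{p\rho}-\langle Z_k(t)-Z_l(t),\mathbf e(t)\rangle\Big\}.$$

Here $(H+1)r_t\le\kappa/2$. By Lemma 4(b), the last two terms cost at most $26\iota(1+\gamma|I|)/(p\rho)=\rho(1+\gamma|I|)/4$ over an interval. Since $\rho\le\kappa$, we obtain

$$r_{t_2}\ge r_{t_1}-\frac\rho4+\frac\kappa4\gamma(t_2-t_1)\qquad\text{if }r_t\in[\rho/2,2r_*]\text{ for }t_1\le t<t_2 .\tag{14}$$

Also $|r_{t+1}-r_t|\le2D\gamma\le\rho/4$.

We have $r_0\ge\rho$. Until $r_t$ first exceeds $2r_*$, induction using (14) gives $r_t\ge3\rho/4+\kappa\gamma t/4$. All these times satisfy $\gamma t\le8r_*/\kappa\le1$, so $r_t$ has exceeded $2r_*$ by time $\lfloor T/2\rfloor$.

Any later excursion into $[0,2r_*]$ starts at a value of at least $2r_*-\rho/4$. By (14) and induction, it stays at or above $2r_*-\rho/2$. Lemma 4(a) then gives

$$\|m_k(f_t)-m_l(f_t)\|\ge2r_*-\rho/2-\iota\ge r_*\qquad\text{for }\lfloor T/2\rfloor\le t\le T .$$

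This is the first claim of (i).

**Step 3: The error of one run.** Put $r=r_*/2$ and $C_1=4\cdot10^4M/(pr^2)$, and choose $c$ so that $LQ\zeta\le r/200$. Define

$$\ell=C_1\mathcal L_{\rm align}(\hat f)+\mathbb 1_{\mathcal E^c}+\mathbb 1\Big\{\mathcal S(\hat f)\le\frac r{100},\ \max_k\|\hat m_k-m_k(\hat f)\|>\frac r8\Big\}.$$

The target sample is independent of $\hat f$. Lemmas 3 and 4 and Theorem 1(iii) therefore give

$$\mathbb E\ell\le4C_1\lambda+P_0+Ke^{-c\underline n}.\tag{15}$$

If $\ell<1$, then $\mathcal E$ holds, $\mathcal S(\hat f)\le r/100$, and every centroid is within $r/8$ of its center. Whenever the centers are at least $r$ apart, it follows that

$${\rm Err}(G_{\hat f})\le(1-\sigma)+16LQ\epsilon_1/r+\ell .\tag{16}$$

Indeed, this follows from (4) if $\ell<1$, and it is trivial if $\ell\ge1$. By Step 2, (16) holds unless the initialization is bad. Taking expectations proves (6).

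**Step 4: Restarts.** Generate all $J=\lceil\log_2n_S\rceil$ runs, and let $\ell_j$ be the variable $\ell$ for run $j$. Let $j^*$ be the first run whose initialization is not bad, with $j^*=\infty$ if there is none.

Suppose $j^*\le J$ and $\ell_j<1$ for all $j\le j^*$. Run $j^*$ has centroids at least $r_*-r/4\ge3r_*/4$ apart. The selected run therefore passes the test and has index at most $j^*$. Its centers are at least $3r_*/4-r/4\ge r$ apart, so it satisfies (16). In all cases, the selected run has

$${\rm Err}(G_{\hat f})\le(1-\sigma)+\frac{16LQ\epsilon_1}r+\sum_{j=1}^J\mathbb 1\{j\le j^*\}\ell_j+\mathbb 1\{j^*=\infty\}.$$

Given the whitening sample, the event $\{j\le j^*\}$ depends only on earlier initializations. It is conditionally independent of $\ell_j$ and has probability at most $2^{1-j}$, because $K^2\theta^{d^*}\le1/2$. The last two terms thus have total expectation at most $2\mathbb E\ell+2^{-J}$.

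Finally, $\gamma=8/T$ and $\lambda=128/(\mu T)$. For $n_S\ge Cb$ we have $\lambda\le c$ and $T\ge n_S/(4b)$. Also $T^2e^{-cT/8}\le6(8/c)^3/T$. Substituting into (15) proves (7). $\square$

## C.5 Proof of Theorem 3

Here $p=1/K$. For a permutation $\tau$, let $\Gamma_\tau(y)=\sum_k\|y_k-\mathbf c_{\tau(k)}\|$. Set

$$\varsigma=\frac\theta{6(K!)^2K^2\sqrt{d^*N}},\quad\rho=\varsigma^2,\quad\nu=\min\Big\{\frac{\varepsilon_0}8,\frac\rho{4K}\Big\},\quad\Lambda=\frac{30K^2}\rho .$$

Apply Lemma 4 with $\omega=\nu/96$ and $\iota=\nu^2/(480\Lambda\sqrt{d^*})$. Decrease $c$ so that $\epsilon\le\iota$, $b^{-1/2}\le\iota$ and $K^2\xi\le1$.

**Step 1: One permutation is initially best.** Condition on a whitening sample in $\mathcal E_0$. Then $\|y_k(0)\|\le2\sqrt K\varsigma\le1/2$. By (8) and convexity,

$$0\le\Gamma_\tau(y(0))-K+\sum_k\langle y_k(0),\mathbf c_{\tau(k)}\rangle\le2K^2\varsigma^2 .$$

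For $\tau\ne\tau'$, put $\Xi=\sum_k(\mathbf c_{\tau(k)}-\mathbf c_{\tau'(k)})v_k^\top$. Then

$$\|\Xi\|\ge\mathbb E\|\Xi\psi(V)\|\ge2\sqrt2-\sqrt2K^2\xi\ge1 .$$

If $|\Gamma_\tau(y(0))-\Gamma_{\tau'}(y(0))|<\rho$, then $|\langle\Theta_0,\Xi\rangle|\le3K^2\varsigma^2$. A coordinate of a uniform unit vector in $\mathbb R^n$, $n\ge3$, has density at most $\sqrt n/2$. This event therefore has probability at most $3K^2\varsigma\sqrt{d^*N}$.

By a union bound, with probability at least $1-\theta/2$ one permutation beats all others by $\rho$. Relabel the parts so that it is the identity, and suppose also that $\mathcal E$ holds.

**Step 2: The force on each class points to its part.** Let $\mathcal U$ be the set of configurations satisfying

$$\|y_k-y_k(0)\|+\|y_k-\mathbf c_k\|\le\|y_k(0)-\mathbf c_k\|+2\nu\qquad\text{for all }k .$$

For $y\in\mathcal U$ we have $\|y_k\|\le3$. For $\tau\ne{\rm id}$, the triangle inequality gives

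$$\Gamma_\tau(y)\ge\Gamma_{\rm id}(y(0))+\rho-\sum_k\|y_k-y_k(0)\|\ge\Gamma_{\rm id}(y)+\rho/2 .$$

Suppose $y=y(t)\in\mathcal U$, and consider the matched triple for $f_t$. Let $\mathcal C$ be the part index of its reference point. The matrix with entries $K\,\mathbb P(Y_S=k,\mathcal C=j)$ is doubly stochastic. Write it as a mixture of permutation matrices, with weight $1-\beta$ on the identity. Then $\mathbb P(\mathcal C\ne k\mid Y_S=k)\le\beta$, and

$$\frac{\Gamma_{\rm id}(y)+\beta\rho/2}K\le\mathbb E\|y_{Y_S}-\mathbf c_{\mathcal C}\|\le F(y)+2s_t+2\epsilon .$$

To bound $F(y)$, match class $k$ to part $k$ as far as the batch frequencies allow. The unmatched mass has expectation at most $\frac K2\sqrt{2/(Kb)}$, and $\|y_k-\mathbf c_j\|\le4$. Hence $F(y)\le\Gamma_{\rm id}(y)/K+2\epsilon+3\sqrt{K/b}$, which gives

$$\beta\le\frac{2K}\rho\big(2s_t+4\epsilon+3\sqrt{K/b}\big).$$

Put $d_k(t)=\|y_k(t)-\mathbf c_k\|$. The first bound in (9), with $x=y_k(t)-\mathbf c_k$ and $a=f_t(V)-\mathcal R$, yields

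$$\langle g_k(f_t),y_k(t)-\mathbf c_k\rangle\ge d_k(t)-2(Ks_t+2\epsilon+\sqrt2\beta)\ge d_k(t)-\Lambda(s_t+2\iota).\tag{17}$$

**Step 3: The trajectory stays in $\mathcal U$ and reaches the parts.** Let $I=\{t_1,\dots,t_2-1\}$ be an interval on which $y(t)\in\mathcal U$ and $d_k(t)\ge\nu/4$. Apply (8) to (12), and use (17) and Lemma 4. The errors total at most $(12\Lambda\iota/\nu+3\omega+\iota+2\iota/\nu)(1+\gamma|I|)$, so

$$d_k(t_2)\le d_k(t_1)-\gamma|I|+\frac\nu{16}(1+\gamma|I|).\tag{18}$$

Now suppose the trajectory lies in $\mathcal U$ at all times before $t$. Summing (12), with $\|g_k\|\le1$ and the coordinate bounds in Lemma 4(b), gives

$$\|y_k(t)-y_k(0)\|\le\gamma t+(3\omega+\sqrt{d^*}\iota)(1+\gamma t)\le\gamma t+\frac\nu{16}(1+\gamma t).\tag{19}$$

For each $k$ there are two cases.

- Suppose $d_k\ge\nu/4$ at all earlier times. Since $d_k(0)\le3/2$, (18) forces $\gamma t<2$. Adding (18) and (19) gives $d_k(t)+\|y_k(t)-y_k(0)\|\le d_k(0)+3\nu/8$.
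- Otherwise, let $t'<t$ be the last time with $d_k(t')<\nu/4$. Then $d_k(t'+1)\le\nu/4+D\gamma\le\nu/2$, and (18) gives $d_k(t)\le\nu$. Hence $d_k(t)+\|y_k(t)-y_k(0)\|\le d_k(0)+2\nu$.

Thus $y(t)\in\mathcal U$, and by induction this holds at all times. Since $\gamma\hat t\ge3$, the second case applies at time $\hat t$. Therefore $\|m_k(\hat f)-\mathbf c_k\|\le2\nu\le\varepsilon_0/4$ for every $k$.

Coupling class $k$ with part $k$ and using Theorem 1(i) gives

$$\mathcal W(\mathbb P_{\hat f},\mathbb P_{\mathcal R})\le6\mathcal S(\hat f)+2\nu+2\epsilon\le6\mathcal S(\hat f)+\varepsilon_0/2 .$$

By Lemma 3 and Markov's inequality, $\mathcal L_{\rm align}(\hat f)\le8\lambda/(\omega\theta)$ with probability at least $1-\theta/2$. After a further polynomial decrease of $c$, this implies $\mathcal L_{\rm align}(\hat f)\le\varepsilon_0$ and $6\mathcal S(\hat f)\le\varepsilon_0/2$. The excluded events have total probability at most $\theta+CT^2e^{-c/\gamma}$. $\square$
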